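# K-Nearest Neighbor Functional Regression under NA Samples: Optimal Exponents and the Role of the Norm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Negative association (NA) is often treated as a harmless relaxation of independence in functional regression. We determine its cost in mean integrated squared error, for identically distributed observations with bounded responses and no other assumption on the dependence. Let the covariate take values in $L^p$, with small ball probabilities of order $r^D$, and let the regression operator be Hölder of order $\beta\le1$. A k-nearest neighbor (kNN) estimator with a smoothed neighbor count attains the rate $n^{-2\beta/(2\beta+D+\min(D,p))}$, up to a logarithmic factor when $1<p<D$. For every $p$ and $D$ there is such a design on which no estimator improves on this rate. Thus NA adds $\min(D,p)$ to the dimension in the worst case. For the uniform design on a cube it adds exactly one. For $p<\infty$ and compact classes with superpolynomial covering numbers, a partitioning estimator needs only the power $1+o(1)$ of the independent sample size, up to a constant factor in the risk. Finally, the ordinary kNN average in $\mathbb R^d$ is consistent for all NA samples if and only if the balls of the norm are order convex, $k/n\to0$ and $k/\sqrt n\to\infty$. For the Euclidean norm with $d\ge2$, no choice of $k$ works.

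**Keywords:** minimax rate; NA samples; functional data; nonparametric regression model; k-nearest neighbor estimator; universal consistency

**MSC:** 62G08; 62G20; 62R10

## 1. Introduction

In functional data analysis each observation is a curve, and the statistician must choose a distance between curves before any local method can be applied. The monographs of Ramsay and Silverman [1] and Ferraty and Vieu [2] describe the subject and its applications.

We study the model

$$Y=m(\chi)+\epsilon,\qquad E(\epsilon\mid\chi)=0,\tag{1}$$

where $\chi$ takes values in a normed space $\mathfrak F$ and $Y\in[0,1]$. The law $\mu$ of $\chi$ is called the design. An estimator $\hat m$ based on $n$ observations is judged by

$$R_n(\hat m)=E\int(\hat m-m)^2\,d\mu .$$

For independent samples the theory is well developed. Stone [3] proved that the k-nearest neighbor (kNN) estimator in $\mathbb R^d$ is consistent for every distribution when $k\to\infty$ and $k/n\to0$. Burba et al. [4] and Kudraszow and Vieu [5] obtained rates for functional covariates. For a design of dimension $D$ and an operator of smoothness $\beta\le 1$, the rate is $n^{-2\beta/(2\beta+D)}$; see [6,7]. Meister [8] found the logarithmic minimax rates for classes with polynomial metric entropy, and Györfi et al. [9] recently treated general metric spaces. Results for dependent samples usually assume that the dependence decays, through mixing [10,11] or the covariance coefficients of quasi-association [12].

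Negative association, due to Joag-Dev and Proschan [13], restricts only the sign of the dependence. Give $\mathfrak F$ its pointwise order and $\mathcal W=\mathfrak F\times[0,1]$ the product order. The pairs $W_i=(\chi_i,Y_i)$ are negatively associated (NA) if

$$\operatorname{Cov}\big(f(W_i,i\in A),\,g(W_i,i\in B)\big)\le0$$

for all disjoint finite sets $A,B$ and all bounded increasing Borel functions $f,g$; see [14] for general ordered spaces. Here "increasing" means order preserving. An *NA sample* is an NA sequence whose terms all have the law of $(\chi,Y)$.

On the real line, nearest neighbor density estimators under negative dependence were analyzed by Yang [15] and by Wang and Wu [16]. Hu, Wang, Wang and Yu [17] took up kNN regression for NA functional data and reported the same rate as under independence. Their bound, however, contains a sum $s_n^2$ of absolute covariances of ball indicators and kernel weights. These functions are not increasing, so they need not inherit the NA property. The question of what NA alone guarantees for functional regression therefore remained open.

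We answer this question, and the answer depends on the norm. For a design of dimension $D$ in $L^p$, the worst-case rate is that of an independent sample of dimension $D+\min(D,p)$, up to logarithms. The independent rate is thus lost in finite dimension. For $p<\infty$ the loss never exceeds $p$ dimensions, and it becomes negligible for infinite-dimensional compact classes.

Two kNN estimators are considered. The *ordinary* estimator $\bar m_{n,k}(x)$ averages the responses of the $k$ observations nearest to $x$, with ties broken by independent uniform marks. The *smoothed* estimator is

$$\hat m_{n,k}(x)=\frac1k\sum_{i=1}^nY_i\,K\!\left(\frac{\|\chi_i-x\|}{H_{n,k}(x)}\right),\tag{2}$$

where $1\le k<n$ and

$$H_{n,k}(x)=\min\Big\{h>0:\ \sum_{i=1}^nK\big(\|\chi_i-x\|/h\big)=k\Big\}.\tag{3}$$

This is the estimator of [4,17], except that the kernel is also used to count the neighbors. A similar calibration appears in manifold learning [18]. If some $\chi_i$ equals $x$, we set $\hat m_{n,k}(x)=0$; this does not affect the risk when $\mu$ has no atoms.

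Section 2 states the assumptions and results. Section 3 constructs the designs used in the negative results, Section 4 contains the proofs, and Section 5 lists open questions.

## 2. Assumptions and Main Results

The space $\mathfrak F$ is one of the following, each with an index $p$:

- a separable $L^p$ space, $1\le p<\infty$, ordered almost everywhere;
- $C[0,1]$ with the supremum norm, for which $p=\infty$;
- $\mathbb R^d$ with any norm and the coordinatewise order, for which $p=1$.

A separable Hilbert space ordered by the coordinates in an orthonormal basis belongs to the first case, with $p=2$. We write $S$ for the support of $\mu$ and $B(x,r)$ for a closed ball. The positive constants $c,C$ may change from line to line. They never depend on $n$ or on the dependence between the observations.

**Assumption 1.** *The kernel $K:[0,\infty)\to[0,1]$ is Lipschitz and nonincreasing, with $K(0)=1$ and $K(1)=0$.*

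**Assumption 2.** *For some $0<\beta\le1$ and $L>0$, we have $|m(x)-m(x')|\le L\|x-x'\|^\beta$ for all $x,x'\in S$.*

**Assumption 3.** *For some $D,c_1,c_2>0$, we have $c_1r^D\le\mu(B(x,r))\le c_2r^D$ for all $x\in S$ and $0<r\le1$.*

**Remark 1.** Assumption 1 admits the Epanechnikov kernel, scaled so that $K(0)=1$. Assumption 3 is the usual fractal-type small ball condition [2]. It implies that $S$ is compact and that $\mu$ has no atoms, but $S$ need not lie in a finite-dimensional subspace. For a semi-metric $\|A\chi-A\chi'\|$, where $A$ is a derivative or a projection, the results apply when the pairs $(A\chi_i,Y_i)$ are NA.

Throughout the paper,

$$q=\min(D,p).$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $k=\lceil n^{(2\beta+q)/(2\beta+D+q)}\rceil$. There is a constant $\tau\ge0$ such that, for all large $n$ and every NA sample,*

$$R_n(\hat m_{n,k})\le C\,n^{-\frac{2\beta}{2\beta+D+q}}(\log n)^{\tau}.$$

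*One can take $\tau=0$ unless $1<p<D$.*

**Theorem 2.** *Let $1\le p\le\infty$ and $D>0$. There is a design $\mu$ on $L^p[0,1]$, or on $C[0,1]$ if $p=\infty$, which satisfies Assumption 3 and for which*

$$\inf_{\hat m}\ \sup\ R_n(\hat m)\ge c\,n^{-\frac{2\beta}{2\beta+D+q}},\qquad n\ge1.$$

*The infimum is over all estimators. The supremum is over strictly stationary NA samples with design $\mu$, binary responses and an operator satisfying Assumption 2 with given $\beta,L$. The same bound holds for the uniform design on $[0,1]^d$, with $D=d$ and $q=1$.*

**Remark 2.** Theorems 1 and 2 determine the worst-case exponent. The effective dimension is $D+\min(D,1)$ in $L^1$, $D+\min(D,2)$ in $L^2$, and $2D$ in $C[0,1]$. For the uniform design on the cube, the minimax risk is of exact order $n^{-2\beta/(2\beta+d+1)}$. The lower bound also applies to the squared uniform error, which dominates the integrated error. As usual in minimax theory, the least favorable sequence depends on $n$.

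The next result needs no small ball condition.

**Theorem 3.** *Let $\mathfrak F=L^p$ with $p<\infty$. Let $\mathcal K$ be a subset of the unit ball that is covered by $N$ balls of radius $h\le1/2$. There is a randomized partitioning estimator $\tilde m$, depending only on $p$, $h$ and the centers of these balls, such that*

$$R_n(\tilde m)\le C(p,L)\,h^{2\beta}\qquad\text{whenever}\qquad n\ge N\,h^{-6p-4}\log^{2p}(N/h),$$

*for every NA sample that has $S\subset\mathcal K$ and satisfies Assumption 2.*

The point of Theorem 3 is that $N$ enters to the first power. Let $n_{\rm NA}(\varepsilon)$ be the least $n$ for which some estimator has risk at most $\varepsilon$ for all these NA samples. Define $n_{\rm iid}(\varepsilon)$ in the same way for independent samples.

**Corollary 1.** *Let $\mathcal K$ be a compact subset of the unit ball of $L^p$, $p<\infty$, whose covering numbers satisfy $\log N(h)/\log(1/h)\to\infty$ as $h\to0$. Then, as $\varepsilon\to0$,*

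$$n_{\rm iid}(\varepsilon)\le n_{\rm NA}(\varepsilon)\le n_{\rm iid}(c\varepsilon)^{1+o(1)}.$$

**Remark 3.** Corollary 1 gives a precise sense in which the expectation of [17] is right for infinite-dimensional data. Theorem 3 has no analogue in $C[0,1]$. There the designs of Theorem 2 have $N\asymp h^{-D}$ and require $n\ge cN^2$, and $D$ is arbitrary.

We turn to the ordinary estimator. A norm is *order convex* if $x\le y\le z$ implies $\|y\|\le\max(\|x\|,\|z\|)$. The maximum norm is an example.

**Theorem 4.** *Fix a norm on $\mathbb R^d$ and integers $1\le k_n\le n$. The following are equivalent.*

*(i) $R_n(\bar m_{n,k_n})\to0$ for every infinite NA sample in $\mathbb R^d\times[0,1]$.*

*(ii) The norm is order convex, $k_n/n\to0$, and $k_n/\sqrt n\to\infty$.*

*If $k_n\to\infty$ and $k_n/n\to0$ but (ii) fails, then (i) fails for a sample with a compactly supported design, binary responses and $m\equiv1/2$.*

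**Corollary 2.** *In an $L^p$ space of dimension at least two, $1\le p<\infty$, no sequence $k_n$ makes the ordinary kNN estimator consistent for all NA samples, even among those with a Lipschitz regression operator.*

**Remark 4.** Theorem 4 assumes neither smoothness nor stationarity. The smoothed estimator does not suffer from the failure in Corollary 2. Under Assumptions 1 and 2, inequality (9) below and Lemma 1 show that it is consistent for every atomless design when $k/n\to0$ and $k/\sqrt n\to\infty$.

## 3. Examples

The designs in this section carry oscillating functions that are almost orthogonal to all increasing functions. In Section 4 we show that an NA sample can conceal a common random multiple of such a function.

An *ordered triple* for $\mu$ consists of disjoint Borel sets $S_-,S_0,S_+$ of positive measure such that $x_-\le x_0\le x_+$ whenever $x_-\in S_-$, $x_0\in S_0$ and $x_+\in S_+$. Functions defined on $S_0$ are extended by zero. Let $\mathcal I$ be the class of increasing Borel functions from $\mathfrak F$ to $[0,1]$.

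### 3.1. Designs with the Largest Effective Dimension

**Proposition 1.** *For $p$ and $D$ as in Theorem 2, there is a design that satisfies Assumption 3 and has an ordered triple with the following property. For each $0<h\le1$ there are Borel functions $s_1,\dots,s_M:S_0\to[-1,1]$, nonzero on disjoint sets, such that:*

*(a) every sum $\sum_j\pm s_j$ is $(C/h)$-Lipschitz on $S$;*

*(b) $\sum_j\int s_j^2\,d\mu\ge c$;*

*(c) $\sum_j\big(\int s_jf\,d\mu\big)^2\le Ch^{D+q}$ for all $f\in\mathcal I$.*

*The uniform design on $[0,1]^d$ has the same property with $D=d$ and $q=1$.*

**Proof.** For $p<\infty$ we work in $L^p[0,2]$, which is order isometric to $L^p[0,1]$, and put $\alpha=1/p$ and $\gamma(t)=I_{[0,t]}$. For $p=\infty$ we put $\alpha=\min(1,1/D)$ and $\gamma(t)=(t-\cdot)_+^\alpha$. In both cases $\gamma$ is increasing on $[0,1]$, and

$$\|\gamma(t)-\gamma(t')\|=|t-t'|^\alpha,\qquad \alpha q\le1 .$$

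Let $\varrho=2^{-1/(\alpha q)}\le1/2$, and let $\nu$ be the law of $(1-\varrho)\sum_{j\ge1}\xi_j\varrho^{j-1}$, where the $\xi_j$ are independent fair bits. The measure $\nu$ is atomless and symmetric about $1/2$. At level $j$ it consists of $2^j$ scaled copies of itself, carried by intervals of length $\varrho^j$ with disjoint interiors. Hence $\gamma(t)$, with $t\sim\nu$, has small ball probabilities of order $r^q$.

If $D>q$, choose nonnegative unit vectors $e_j\in L^p[0,2]$ with disjoint supports in $[1,2]$. For a second, independent sequence $\eta$ of fair bits, put

$$\zeta(\eta)=\sum_{j\ge1}\eta_j2^{-j/(D-q)}e_j .$$

Then $\|\zeta(\eta)-\zeta(\eta')\|\asymp2^{-j/(D-q)}$, where $j$ is the first index at which $\eta$ and $\eta'$ differ. If $D=q$, put $\zeta=0$.

The law $\mu_0$ of $\gamma(t)+\zeta(\eta)$ satisfies Assumption 3. Its support $S_0$ lies in the order interval $[0,b]$, where $b=\gamma(1)+\zeta(1,1,\dots)$ and $\|b\|\ge1$. Let $\mu$ be the average of $\mu_0$ and its translates by $\pm2b$, and put $S_\pm=S_0\pm2b$. The three sets form an ordered triple and are at distance at least $1$ from each other.

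Choose integers $j_1,j_2\ge0$ with $2^{-j_1}\asymp h^q$ and $2^{-j_2}\asymp h^{D-q}$, taking $j_2=0$ if $D=q$. For an interval $I$ of level $j_1$ and a cylinder $E$ that fixes the first $j_2$ bits of $\eta$, define

$$s_{I,E}\big(\gamma(t)+\zeta(\eta)\big)=\sin\Big(2\pi\frac{t-\min I}{|I|}\Big)\,I_{\{t\in I,\ \eta\in E\}} .$$

Two points of $S_0$ at distance $\delta\le ch$ have the same cylinder. A signed sum changes between them by at most $2\pi\delta^{1/\alpha}\varrho^{-j_1}\le C\delta/h$. Since the sum is bounded by $1$, this proves (a). The sum in (b) equals $\frac13\int\sin^2(2\pi t)\,d\nu>0$.

For (c), fix $\eta\in E$. The function $t\mapsto f(\gamma(t)+\zeta(\eta))$ is nondecreasing, so its oscillations on the intervals $I$ add up to at most $1$. Each sine has $\nu$-integral zero on its interval. Integrating first in $t$ and then in $\eta$ gives

$$\sum_I\Big|\int s_{I,E}f\,d\mu\Big|\le2^{-j_1-j_2}.$$

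Squaring and summing over the $2^{j_2}$ cylinders yields the bound $2^{-2j_1-j_2}\asymp h^{D+q}$.

For the cube, take $S_-=[0,1/3)^d$, $S_0=[1/3,2/3]^d$ and $S_+=(2/3,1]^d$. Divide $S_0$ into equal cubes with side of order $h$. On each use $\sin(2\pi t_1)\prod_{j\ge2}\sin(\pi t_j)$, in local coordinates $t\in[0,1]^d$. Properties (a) and (b) are immediate. The preceding argument, applied to each row of cubes parallel to the first axis, bounds the sum in (c) by $Ch^{-(d-1)}h^{2d}=Ch^{d+1}$. $\square$

### 3.2. Designs on Which the Ordinary Estimator Fails

**Proposition 2.** *Let $k_n\to\infty$ and $k_n/n\to0$. Suppose that $\liminf k_n/\sqrt n<\infty$, or that the norm on $\mathbb R^d$ is not order convex. Then there are a compactly supported design with an ordered triple, integers $n_j\ge2n_{j-1}$, and Borel functions $s_j:S_0\to\{-1,1\}$ such that:*

*(a) $|\int s_jf\,d\mu|\le Cn_j^{-1/2}$ for all $f\in\mathcal I$;*

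*(b) for each $j$ and every $x$ in a set of measure at least $1/6$, some ball $E$ centered at $x$ misses $S_\pm$ and satisfies*

$$\mu(E)=(1+o(1))\frac{k_{n_j}}{n_j},\qquad\Big|\int_Es_j\,d\mu\Big|\ge\frac{\mu(E)}3,$$

*where the $o(1)$ is uniform in $x$ as $j\to\infty$.*

**Proof.** We construct a measure $\mu_0$ with compact support $S_0$. The design $\mu$ is the average of $\mu_0$ and its translates by $\pm(b,\dots,b)$. Here $b$ is so large that the three supports are ordered and that their mutual distances exceed the diameter of $S_0$.

*Case 1: $k_{n_j}\le C\sqrt{n_j}$ along a subsequence.* We may assume that $n_j\ge2n_{j-1}$ and $n_j\ge12k_{n_j}$. Let $\mu_0$ be the law of $(t,\dots,t)$ with $t$ uniform on $[0,1]$. Let $s_j$ alternate in sign on $2\lfloor n_j/(12k_{n_j})\rfloor$ equal intervals. Their length lies between $6k_{n_j}/n_j$ and $Cn_j^{-1/2}$. The integral in (a) is an alternating sum of monotone terms, so it is at most this length. For (b), use the ball that cuts out a parameter interval of length $3k_{n_j}/n_j$. For at least half of the centers under $\mu_0$, it lies within one interval of constant sign.

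*Case 2: the norm is not order convex.* The norm is differentiable on a dense set. If $\ell_z$ denotes its derivative at $z$, then $\|x\|=\sup_z|\ell_z(x)|$. Were the coefficients of each $\ell_z$ all of one sign, the norm would be order convex. Hence there is a unit vector $z$ whose derivative $\ell$ has both a positive and a negative coefficient. We have $\ell(z)=1$ and $|\ell(\cdot)|\le\|\cdot\|$. Choose $e$ with positive coordinates and $\ell(e)=0$, scaled so that $-e\le2z\le e$ and $\|e\|\ge10$.

Let $\mu_0$ be the law of

$$\sum_{j\ge1}\big\{A_j\alpha_jz+B_j\lambda_jz+\delta_j(I_je+\sigma_jz)\big\}.$$

The digits are independent and uniform, with $A_j\in\{1,\dots,a_j\}$, $I_j\in\{1,\dots,n_j\}$ and $B_j,\sigma_j\in\{-1,1\}$. A *cluster* of stage $j$ is obtained by fixing all digits of the earlier stages, together with $A_j$ and $B_j$. Its $\mu$-mass is

$$\pi_j=\Big(6a_j\prod_{i<j}4a_in_i\Big)^{-1}.$$

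Its *sibling* is the cluster obtained by reversing $B_j$.

The parameters are chosen recursively, starting from $\delta_0=1$. Since $k_n/n\to0$, we can choose $n_j\ge2n_{j-1}$ and $a_j$ so that $\frac32\pi_j=(1+o(1))k_{n_j}/n_j$. Put $\alpha_j=\delta_{j-1}/(40a_j)$ and $\lambda_j=\alpha_j/100$. Then choose $\delta_j$ so small that $r_j=\delta_j(n_j\|e\|+3)\le\lambda_j/10$ and

$$\big|\,\|2\lambda_jz+w\|-2\lambda_j-\ell(w)\big|\le\delta_j/5\qquad\text{for }\|w\|\le r_j.\tag{4}$$

This is possible by differentiability, because $r_j/\delta_j$ is already fixed.

The terms after stage $j$ have total norm at most $\delta_j/10$. Thus a point of $S_0$ determines its digits, and we set $s_j=\sigma_j$. A cluster has diameter at most $r_j$, and its sibling lies at distances between $1.9\lambda_j$ and $2.1\lambda_j$. The rest of $S_0$ is farther away than $3\lambda_j$.

Let $x$ have digits $B_j,\sigma_j$, and let $x'$ in the sibling cluster have digit $\sigma_j'$. Since $\ell(e)=0$, (4) gives

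$$\big|\,\|x-x'\|-2\lambda_j-B_j(\sigma_j-\sigma_j')\delta_j\big|\le2\delta_j/5 .$$

The ball $E=B(x,2\lambda_j+B_j\sigma_j\delta_j)$ therefore meets $S$ exactly in the cluster of $x$ and in the half of its sibling where $\sigma_j'=B_j$. Hence $\mu(E)=3\pi_j/2$ and $|\int_Es_j\,d\mu|=\pi_j/2$, which proves (b).

For (a), fix all digits except $I_j$ and $\sigma_j$. The choice of $e$ gives

$$(I_j-1)e-z\le I_je+z\le(I_j+1)e-z .$$

By telescoping, the averages of $f$ over $I_j$ for the two values of $\sigma_j$ differ by at most $1/n_j$. $\square$

## 4. Proof of Theorems

We begin with three lemmas. For a bounded Borel function $f$ on $\mathcal W$, put

$$T_n(f)=\sum_{i=1}^n\{f(W_i)-Ef(W_i)\}.$$

Two sets are *unrelated* if no point of either is less than or equal to a point of the other. The *variation* of $f$ is the supremum of $\sum_j|f(w_j)-f(w_{j-1})|$ over finite chains $w_0\le\dots\le w_r$.

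The first lemma builds on the familiar device of splitting a function into monotone parts; compare Newman [19].

**Lemma 1.** *Let $(W_i)$ be an NA sample.*

*(i) If $f_1,\dots,f_n$ are increasing Borel functions with values in an interval of length $v$, then $\operatorname{Var}\sum_if_i(W_i)\le nv^2/4$.*

*(ii) Let $f_1,\dots,f_M$ be continuous, with absolute value and variation at most $v$. If the sets $\{f_j\ne0\}$ are pairwise unrelated, then $\sum_jET_n(f_j)^2\le4nv^2$.*

*(iii) Under Assumption 1, the functions $K(\|x'-x\|/r)$ and $yK(\|x'-x\|/r)$ of $(x',y)$ have variation at most $C$, uniformly in $x$ and $r$.*

**Proof of Lemma 1.** Part (i) holds because the covariances between different terms are nonpositive.

For (ii), fix signs and put $f=\sum_j\pm f_j$. A chain meets at most one of the sets $\{f_j\ne0\}$, so $f$ has absolute value and variation at most $v$. Extend $f$ to $\mathfrak F\times\mathbb R$ by truncating the last coordinate to $[0,1]$, and define

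$$V(w)=\sup\Big\{\sum_{j=1}^r|f(w-w_j)-f(w-w_{j-1})|:\ 0=w_0\le w_1\le\dots\le w_r\Big\}.$$

This function is lower semicontinuous, hence Borel, and $0\le V\le v$. For $w\le w'$ we have $V(w')\ge V(w)+|f(w')-f(w)|$. Thus $V$ and $V-f$ are increasing, with ranges of length at most $v$ and $3v$. Part (i) gives $ET_n(f)^2\le4nv^2$. Averaging over the signs removes the cross terms and proves (ii).

For (iii) we may take $x=0$ and $r=1$. In $L^p$ or $C[0,1]$, put $a_\pm(x')=\min(\|(x')^\pm\|,1)$. Then $K(\|x'\|)=K(|(a_+,a_-)|_p)$, where $|\cdot|_p$ is the $\ell^p$ norm of the plane. Along a chain $a_+$ increases and $a_-$ decreases, so the variation is at most $2\operatorname{Lip}(K)$.

In $\mathbb R^d$, truncate each coordinate to $[-b,b]$, where $(-b,b)^d$ contains the unit ball. This does not change $K(\|x'\|)$, and a truncated chain has bounded length. In every case, multiplication by $y$ adds at most $1$ to the variation. $\square$

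For $p<\infty$, define $\Phi(x)=\int|x|^{p-1}x$ on $L^p$ and $\Phi(x)=\sum_jx_j$ on $\mathbb R^d$. Then $\Phi(0)=0$, and for a constant $C_0$,

$$|\Phi(x)-\Phi(x')|\le C_0R^{p-1}\|x-x'\|\qquad\text{if }\|x\|,\|x'\|\le R,\tag{5}$$

$$\|x'-x\|^p\le C_0\{\Phi(x')-\Phi(x)\}\qquad\text{if }x\le x'.\tag{6}$$

In $L^p$, (5) follows from Hölder's inequality. Inequality (6) follows by integrating $|t|^{p-1}t-|s|^{p-1}s\ge2^{1-p}(t-s)^p$, which holds for $s\le t$. In $\mathbb R^d$, both follow from the equivalence of norms.

By (6), a bounded chain contains $O(h^{-p})$ points at mutual distances at least $h$. Mirsky's theorem [20] then splits a bounded $h$-separated set into $O(h^{-p})$ antichains. Antichains play a similar role in multivariate isotonic regression [21]. We need such a decomposition for whole balls, and comparability between balls is not transitive. The next lemma overcomes this by a recursion over scales.

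**Lemma 2.** *Let Assumption 3 hold and let $0<h\le1/4$. Then $S$ has a finite Borel partition into cells, each contained in a ball of radius $2h$ centered in $S$, with the following property. The cells can be sorted into*

$$J\le Ch^{-q}\log^\tau(1/h)$$

*families, so that distinct cells of one family have unrelated $h$-neighborhoods. One can take $\tau=0$ unless $1<p<D$.*

**Proof of Lemma 2.** The set $S$ is covered by $Ch^{-D}$ balls of radius $h$ centered in $S$. If $D\le p$, we give each resulting cell its own family. Suppose from now on that $p<D$.

Assumption 3 has the following standard consequence, obtained by comparing measures of balls. For each $A$, an $r$-separated subset of $S$ has at most $C(A)$ points in any ball of radius $Ar$, uniformly in $r>0$.

Let $J(t)$ be the least number of families that suffices for every Borel set $E\subset S\cap B(a,th)$ with $a\in S$. Clearly $J(t)=1$ for $t\le2$. We claim that

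$$J(t)\le Ct\,J(t'),\qquad t'=t^{1-1/p},\quad t>2.\tag{7}$$

Put $\rho=th$. Cut $E$ into slabs according to the value of $\Phi(x-a)$, using intervals of length $h\rho^{p-1}$. By (5) there are at most $Ct$ slabs.

Suppose that $x,x'$ lie in one slab and that $y\le y'$, where $y\in B(x,h)$ and $y'\in B(x',h)$. By (5) and (6),

$$\|y'-y\|^p\le C_0\{\Phi(y'-a)-\Phi(y-a)\}\le Ch\rho^{p-1}=C(t'h)^p .$$

Since $t'\ge1$, it follows that $\|x-x'\|\le At'h$ for a constant $A$.

In each slab choose a maximal $t'h$-separated set of centers. Assign every point of the slab to the first center within distance $t'h$, and call the resulting sets pieces. Color the centers greedily with a bounded number of colors, so that centers of one color are more than $(A+2)t'h$ apart. By the preceding paragraph, distinct pieces of one slab and one color have unrelated $h$-neighborhoods.

Each piece can be partitioned using $J(t')$ families. For a fixed slab and color, merge the first families of all the pieces, then the second families, and so on. The merged families still have the required property, which proves (7).

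Start from $t_0=(1+\operatorname{diam}S)/h$. After $l$ applications of (7), the argument is $t_0^{(1-1/p)^l}$. It is at most $2$ for some $l=O(1+\log\log t_0)$, and for $l=1$ if $p=1$. Since $\sum_{j\ge0}(1-1/p)^j=p$, we obtain $J(t_0)\le C^lt_0^p$. $\square$

The third lemma produces NA samples. It uses the Gaussian interpolation method of Joag-Dev, Perlman and Pitt [22], in the following form [23]. If $(U,V)$ is jointly Gaussian and $F,\tilde F$ are smooth with bounded derivatives, then

$$\operatorname{Cov}(F(U),\tilde F(V))=\int_0^1E\sum_{\alpha,\alpha'}\operatorname{Cov}(U_\alpha,V_{\alpha'})\,\partial_\alpha F(U)\,\partial_{\alpha'}\tilde F(V_t)\,dt.\tag{8}$$

Here $V_t=EV+t(V-EV)+\sqrt{1-t^2}(V^*-EV)$, and $V^*$ is an independent copy of $V$.

Let $\mu$ have an ordered triple with $\mu(S_\pm)\ge2a>0$. Let $s_1,\dots,s_M$ be Borel functions on $S_0$ with $\sum_j|s_j|\le1$, and let $0<\varepsilon\le a/2$. Let $P_0$ be the product of $\mu$ and the uniform law on $\{0,1\}$. Define

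$$P_-=P_0(\,\cdot\mid S_-\times\{0\}),\qquad P_+=P_0(\,\cdot\mid S_+\times\{1\}),\qquad d\nu_j=\varepsilon s_j(x)(2y-1)\,dP_0 .$$

With $u=\tanh$, $z\in\mathbb R$ and $g\in\mathbb R^M$, put

$$Q_{z,g}=P_0+a\,u(z)(P_+-P_-)+u'(z)\sum_ju(g_j)\nu_j .$$

This is a probability measure. Indeed, the added terms have total mass zero, $aP_\pm\le P_0$, and the last term is carried by $S_0\times\{0,1\}$, where its density is at most $\varepsilon$ in absolute value.

Let $i$ range over a set of integers. Let $(Z_i)$ be a centered Gaussian sequence with unit variances and

$$\operatorname{Cov}(Z_i,Z_l)=-\frac1{2n}I_{\{|i-l|<n\}},\qquad i\ne l.$$

It exists by diagonal dominance. Independently of it, let $(G_i)$ be a Gaussian sequence in $\mathbb R^M$ with $\operatorname{Cov}(G_i,G_l)=\rho_{il}\,\mathrm{Id}$, where $0\le\rho_{il}\le I_{\{|i-l|<n\}}$. Given $(Z,G)$, draw the $W_i$ independently from $Q_{Z_i,G_i}$.

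**Lemma 3.** *Suppose that $\sum_j(\int s_jf\,d\mu)^2\le b$ for all $f\in\mathcal I$, and that $\varepsilon^2b\le a^2/(8n)$. Then $(W_i)$ is NA. Each $W_i$ has design $\mu$ and regression operator*

$$\frac12+\frac{\kappa\varepsilon}2\sum_jEu(G_{ij})\,s_j,\qquad\kappa=Eu'(Z_i)>0 .$$

**Proof of Lemma 3.** The marginal law follows from $Eu(Z_i)=0$ and the fact that each $\nu_j$ has first marginal zero.

Let $f$ be a bounded increasing Borel function of $(W_i)_{i\in A}$, and let

$$F\big((z_i,g_i)_{i\in A}\big)=\int f\,d\bigotimes_{i\in A}Q_{z_i,g_i}.$$

This is a polynomial in the $u(z_i)$ and $u(g_{ij})$, so it is smooth with bounded derivatives.

Fix its arguments and an index $i\in A$. Let $f_i$ be the increasing function on $\mathcal W$ obtained by integrating out all observations except the $i$th, and put $\Delta_i=P_+(f_i)-P_-(f_i)$. Because the triple is ordered,

$$P_-(f_i)\le f_i\le P_+(f_i)\qquad\text{on }S_0\times\{0,1\}.$$

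In particular $\Delta_i\ge0$. We also have

$$\nu_j(f_i)=\frac\varepsilon2\int s_j(x)\{f_i(x,1)-f_i(x,0)\}\,d\mu(x).$$

This value is unchanged if we truncate $f_i$ to $[P_-(f_i),P_+(f_i)]$ and subtract $P_-(f_i)$. Both sections of the resulting function belong to $\Delta_i\mathcal I$. Therefore

$$\sum_j|\nu_j(f_i)|\le\frac\varepsilon2\Delta_i,\qquad\Big(\sum_j\nu_j(f_i)^2\Big)^{1/2}\le\varepsilon\sqrt b\,\Delta_i .$$

Since $|u|\le1$, $0<u'\le1$ and $|u''|\le2u'$, it follows that

$$\partial_{z_i}F\ge(a-\varepsilon)u'(z_i)\Delta_i\ge\frac a2u'(z_i)\Delta_i,\qquad|\nabla_{g_i}F|_2\le\varepsilon\sqrt b\,u'(z_i)\Delta_i .$$

By the assumption on $b$, we conclude that $|\nabla_{g_i}F|_2\le(2n)^{-1/2}\partial_{z_i}F$ at every point.

Now let $\tilde f$ be a bounded increasing Borel function of a disjoint block $B$, with corresponding function $\tilde F$. By conditional independence, $\operatorname{Cov}(f,\tilde f)=\operatorname{Cov}(F,\tilde F)$. In (8), a pair $i\in A$, $l\in B$ contributes zero if $|i-l|\ge n$. Otherwise it contributes

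$$-\frac1{2n}\,\partial_{z_i}F\,\partial_{z_l}\tilde F+\rho_{il}\langle\nabla_{g_i}F,\nabla_{g_l}\tilde F\rangle\le0 .$$

Hence the covariance is nonpositive. $\square$

**Proof of Theorem 1.** As in Devroye et al. [24], we compare the random radius with a deterministic one. For $x\in S$, let $r(x)$ be the least solution of

$$n\int K(\|x'-x\|/r)\,d\mu(x')=k .$$

It exists because $\mu$ has no atoms and $k<n$. Put $g_x(x',y)=K(\|x'-x\|/r(x))$ and $\tilde g_x(x',y)=yg_x(x',y)$.

The differences $K(\|\chi_i-x\|/H_{n,k}(x))-g_x(W_i)$ all have the same sign, and their sum is $-T_n(g_x)$. Since $0\le Y_i\le1$,

$$\Big|k\hat m_{n,k}(x)-\sum_i\tilde g_x(W_i)\Big|\le|T_n(g_x)| .$$

By Assumption 2, $|nE\tilde g_x(W_1)-km(x)|\le kLr(x)^\beta$. Consequently,

$$E\{\hat m_{n,k}(x)-m(x)\}^2\le3L^2r(x)^{2\beta}+\frac{3v(x)}{k^2},\qquad v(x)=ET_n(g_x)^2+ET_n(\tilde g_x)^2.\tag{9}$$

The kernel is at least $1/2$ near zero. Assumption 3 therefore gives $r(x)\le h:=C(k/n)^{1/D}$ for large $n$. Apply Lemma 2 with this $h$.

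Choose one point $x_j$ in each cell of a given family. The sets $\{g_{x_j}\ne0\}$ are pairwise unrelated, so Lemma 1 gives $\sum_jv(x_j)\le Cn$. The points were arbitrary, and each cell has measure at most $c_2(2h)^D$. Summing over the families,

$$\int v\,d\mu\le Ch^DnJ\le CkJ .$$

Integration of (9) now yields

$$R_n(\hat m_{n,k})\le Ch^{2\beta}+\frac{C}{k}\,h^{-q}\log^\tau(1/h).$$

For the stated $k$, we have $h\asymp n^{-1/(2\beta+D+q)}$ and $h^{-q}/k\asymp h^{2\beta}$. $\square$

**Proof of Theorem 2.** Use Proposition 1 with $h=n^{-1/(2\beta+D+q)}$, and put $\varepsilon=c_0h^\beta$. By property (c), the conditions of Lemma 3 hold when $c_0$ is small.

For $\omega\in\{-1,1\}^M$, take

$$G_{ij}=\omega_j+n^{-1/2}\sum_{l=i}^{i+n-1}\xi_{lj},\qquad i\in\mathbb Z,$$

with independent standard normal variables $\xi_{lj}$. Here $\rho_{il}=(1-|i-l|/n)_+$. Lemma 3 gives a strictly stationary NA sample with design $\mu$ and

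$$m_\omega=\frac12+\theta\sum_j\omega_js_j,\qquad\theta=\frac{\kappa\varepsilon}2Eu(1+\xi_{11})\asymp h^\beta .$$

By property (a),

$$|m_\omega(x)-m_\omega(x')|\le\theta\min(2,C\|x-x'\|/h)\le C\theta h^{-\beta}\|x-x'\|^\beta .$$

Thus Assumption 2 holds when $c_0$ is small.

The law of $(W_1,\dots,W_n)$ is obtained by applying a Markov kernel, which does not depend on $\omega$, to the array $(\xi_{lj}+\omega_j/\sqrt n)$ with $1\le l<2n$. Reversing one $\omega_j$ moves the mean of this array by a vector of length less than $3$. Hence the two laws of the sample have total variation distance at most $1-c_*$, where $c_*=P(|\xi_{11}|>3/2)$.

We conclude by Assouad's argument [25]. If $\omega$ and $\omega'$ differ only at $j$, then every function $\hat m$ satisfies

$$\int_{\{s_j\ne0\}}\big\{(\hat m-m_\omega)^2+(\hat m-m_{\omega'})^2\big\}\,d\mu\ge2\theta^2\int s_j^2\,d\mu .$$

Integrate this against the common part of the two laws, sum over $j$, and average over $\omega$. The average risk is at least $c_*\theta^2\sum_j\int s_j^2\,d\mu$, which is at least $ch^{2\beta}$ by property (b). $\square$

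**Proof of Theorem 3.** We first form clusters by the exponential shifts of Miller, Peng and Xu [26]. Let $a_1,\dots,a_N$ be the centers of the covering, and put

$$\theta=\frac h{\log(N/h^2)},\qquad\delta=h^2\theta .$$

Let $\xi_1,\dots,\xi_N$ be exponential variables with mean $\theta$, independent of each other and of the sample. With $d_j(x)=\|x-a_j\|-\xi_j$, define the open sets

$$E_j=\{x:d_j(x)<d_l(x)\ \forall l\ne j\},\qquad E_j^\circ=\{x:d_j(x)+2\delta<d_l(x)\ \forall l\ne j\}.$$

The sets $E_j$ are disjoint, and $E_j$ contains every point within distance $\delta$ of a point of $E_j^\circ$.

For all real $t$ we have $P(\xi_j>t+2\delta)\ge e^{-2h^2}P(\xi_j>t)$. Condition on the other shifts and sum over $j$. This shows that each fixed $x$ belongs to $\bigcup_jE_j^\circ$ with probability at least $1-2h^2$. Moreover, $\max_j\xi_j\le h$ with probability at least $1-h^2$. On this event $E_j\cap\mathcal K\subset B(a_j,2h)$ for all $j$.

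Next we adapt the clusters to the order. Let $w=\delta^p/C_0$, and let $U$ be an independent uniform variable on $[0,1]$. Consider the open layers

$$\mathcal L_l=\{x:(l+U)w<\Phi(x)<(l+1+U)w\}$$

that meet the unit ball. Their number is at most $\Lambda=C\delta^{-p}$, and each fixed point of $\mathcal K$ almost surely belongs to one of them. Define the open sets

$$V_{jl}=\{x'\in\mathcal L_l:\ x'\ge x\text{ for some }x\in E_j^\circ\cap\mathcal L_l\},\qquad V_j=\bigcup_lV_{jl}.$$

By (6), comparable points of one layer are within distance $\delta$. Hence $E_j^\circ\cap\mathcal L_l\subset V_{jl}\subset E_j$. Put

$$N_j=\sum_iI_{V_j}(\chi_i),\qquad M_j=\sum_iY_iI_{V_j}(\chi_i).$$

Let $\tilde m$ equal $\tilde m_j=M_j/N_j$ on $V_j$, with $0/0=0$, and let it vanish elsewhere.

Condition on the partition. For each set $A\subset\{1,\dots,N\}$, the set

$$\Gamma_{l,A}=\{\Phi\ge(l+1+U)w\}\cup\bigcup_{j\in A}V_{jl}$$

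has an increasing indicator. If $A$ is the set of indices carrying a plus sign, then

$$\sum_j\pm I_{V_j}=\sum_l\big(I_{\Gamma_{l,A}}-I_{\Gamma_{l,A^c}}\big).$$

Each indicator on the right remains increasing after multiplication by $y$. Lemma 1(i), followed by averaging over the signs, gives

$$\sum_j\operatorname{Var}N_j\le n\Lambda^2,\qquad\sum_j\operatorname{Var}M_j\le n\Lambda^2 .$$

When $\mu(V_j)>0$, let $m_j$ be the $\mu$-average of $m$ on $V_j$. Since $0\le\tilde m_j\le1$,

$$n\mu(V_j)|\tilde m_j-m_j|=|\tilde m_jEN_j-EM_j|\le|N_j-EN_j|+|M_j-EM_j| .$$

The Cauchy–Schwarz inequality yields $E\sum_j\mu(V_j)(\tilde m_j-m_j)^2\le2\Lambda\sqrt{N/n}$. Adding the bias and the exceptional events, we obtain

$$R_n(\tilde m)\le3h^2+2L^2(4h)^{2\beta}+4\Lambda\sqrt{N/n}.$$

Finally, $\Lambda\le Ch^{-3p}\log^p(N/h)$, so the last term is at most $Ch^2$ for the stated $n$. $\square$

**Proof of Corollary 1.** Independent samples are NA, which gives the first inequality. Choose $h$ so that $C(p,L)h^{2\beta}=\varepsilon$. Theorem 3 gives $n_{\rm NA}(\varepsilon)\le N(h)^{1+o(1)}$.

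A maximal $h$-separated subset of $\mathcal K$ has at least $N(h)$ points. Give it the uniform design, and let $Y=m(\chi)$ take the values $\frac12\pm\frac12\min(L,1)h^\beta$, with an independent random sign at each point. Assumption 2 holds. A sample of size at most $N(h)/2$ misses at least half of the points, so the average risk of any estimator is at least $\min(L,1)^2h^{2\beta}/8$. Therefore $n_{\rm iid}(c\varepsilon)>N(h)/2$ for small $c$. $\square$

**Proof of Theorem 4.** Assume (ii), and let $U_i$ be the marks used to break ties. For $x\in S$, let $r_n(x)$ be the least $r\ge0$ with $\mu(B(x,r))\ge k_n/n$. Then $r_n(x)\to0$.

Let $E_i$ be the closed ball of this radius about $x$ if $U_i\le t$, and the open ball otherwise. Choose $t\in[0,1]$ so that $P(\chi_i\in E_i)=k_n/n$. The set $\{i:\chi_i\in E_i\}$ and the set of indices of the $k_n$ nearest neighbors are nested. Hence

$$\Big|k_n\bar m_{n,k_n}(x)-\sum_iY_iI_{E_i}(\chi_i)\Big|\le\Big|\sum_iI_{E_i}(\chi_i)-k_n\Big| .\tag{10}$$

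For a ball $E$, put $E^\uparrow=E+[0,\infty)^d$. This set is open or closed, and its indicator is increasing. By order convexity, the indicator of $E^\uparrow\setminus E$ is also increasing. Thus $I_E$ and $yI_E$ are differences of increasing functions with values in $[0,1]$.

Given the marks, each of the two sums in (10) has variance at most $n$, by Lemma 1(i). Its conditional mean is a sum of $n$ independent variables in $[0,1]$. Its total variance is therefore at most $2n$, and

$$E\{\bar m_{n,k_n}(x)-m(x)\}^2\le\frac{Cn}{k_n^2}+3\{E(Y_1\mid\chi_1\in E_1)-m(x)\}^2 .$$

The conditional expectation is a convex combination of the $\mu$-averages of $m$ on the open and closed balls of radius $r_n(x)$. The Lebesgue–Besicovitch theorem states that, for any norm and any finite Borel measure on $\mathbb R^d$, the averages of an integrable function on shrinking centered balls converge almost everywhere to that function [27, Sections 2.8–2.9]. Dominated convergence proves (i).

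Conversely, $k_n\to\infty$ and $k_n/n\to0$ are needed already for independent samples. If $Y$ is a fair bit independent of $\chi$, the risk is $1/(4k_n)$. If $k_n/n\ge c$ infinitely often, consistency fails for two atoms with masses $c/2$ and $1-c/2$ and responses $1$ and $0$.

Suppose then that these two conditions hold and (ii) fails. Take the design of Proposition 2 and put $n_0=0$. On the block $n_{j-1}<i\le n_j$, apply Lemma 3 with $n=n_j$ and the single function $s_j$. Let all the $G_i$ in this block equal one standard normal variable $G^{(j)}$. By Proposition 2(a), one $\varepsilon>0$ serves for all blocks.

Take the blocks independent. Independent unions of NA families are NA, as one sees by conditioning on one family [13]. Since $Eu(G^{(j)})=0$, we obtain an infinite NA sample with marginal law $P_0$. Thus $m\equiv1/2$.

Fix $x$ and $E$ as in Proposition 2(b), and write $n=n_j$ and $k=k_{n_j}$. Since $E$ misses $S_\pm$, we have $Q_{z,g}(E\times[0,1])=\mu(E)$ for all $z,g$ and in every block. Hence $N_E=\sum_{i\le n}I_E(\chi_i)$ is binomial, and $E|N_E-k|=o(k)$. As in (10),

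$$\Big|k\{\bar m_{n,k}(x)-\tfrac12\}-\sum_{i\le n}(Y_i-\tfrac12)I_E(\chi_i)\Big|\le|N_E-k| .$$

For $i$ in block $j$,

$$E\big\{u(G^{(j)})(Y_i-\tfrac12)I_E(\chi_i)\big\}=\frac{\kappa\varepsilon}2\,E\{u(G^{(j)})^2\}\int_Es_j\,d\mu .$$

For $i$ in an earlier block this expectation is zero. Block $j$ contains at least $n/2$ indices, so

$$E\big|\bar m_{n,k}(x)-\tfrac12\big|\ge\Big|E\big[u(G^{(j)})\{\bar m_{n,k}(x)-\tfrac12\}\big]\Big|\ge c-o(1).$$

This holds uniformly on a set of measure at least $1/6$. Therefore the risk stays bounded away from zero along $(n_j)$. $\square$

**Proof of Corollary 2.** Two nonnegative unit vectors with disjoint supports span an order isometric copy of the plane with the $\ell^p$ norm. This norm is not order convex, because $(-1,0)\le(-1,1)\le(0,1)$. The counterexamples in the proof of Theorem 4 therefore apply, and their regression operators are Lipschitz. $\square$

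## 5. Conclusions and Future Research

The information in an NA sample of curves depends on how the norm interacts with the order. For bounded responses, Hölder operators of order at most one and designs of dimension $D$ in $L^p$, the worst-case cost is $\min(D,p)$ additional dimensions. A smoothed kNN estimator attains this exponent. For $p<\infty$, the cost is negligible on infinite-dimensional compact classes in the sense of Corollary 1. The ordinary kNN average, in contrast, can be inconsistent for every sequence $k_n$. Our upper bounds use only covariance inequalities between pairs of observations, while the counterexamples satisfy the full NA condition.

Several questions remain. We do not know whether the logarithmic factor in Theorem 1 is needed when $1<p<D$. The counterexample in Theorem 4 is identically distributed but not stationary, and the criterion for stationary NA sequences may differ. Smoother operators, unbounded responses and a data-driven choice of $k$ are also left for future work.
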